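\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}_*}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sqn}[1]{\lVert #1\rVert^2}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\bf Almost sure convergence rates for Stochastic Heavy Ball\\
from a single Lyapunov inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

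\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sebbouh, Gower and Defazio on the
stochastic heavy ball method (SHB) for smooth convex problems. The theorem says
that, almost surely, the last iterate converges to a minimizer and its objective
gap is $o(1/\sum_{t<k}\eta_t)$, where the $\eta_t$ are the step sizes. The
original argument passes through four almost supermartingales and Opial's lemma.
We use one Lyapunov inequality and read both conclusions from one fact: the
Lyapunov function, centered at a suitable cluster point of the iterates, tends
to zero. The proof allows step sizes twice as large as the original theorem does.
We also derive the companion rate for averaged stochastic gradient descent (SGD)
in a few lines.
\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x),\qquad f(x)=\E_{v\sim\cD}[f_v(x)],
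\end{equation}
where $f$ is finite and is accessed through gradients of the sampled functions
$f_v$. The set $\X$ of minimizers is assumed to be nonempty, and $f_*$ denotes
the minimum. Two standard methods for \eqref{eq:prob} are SGD \citep{RM51} and
SHB, the stochastic version of the momentum method of \citet{Polyak64}.
\citet{SGD21} proved rates for both that hold along almost every trajectory. Our
subject is the proof of these rates, and above all that of their last-iterate
theorem for SHB. We refer to their results by the numbering of the arXiv version.

\subsection{Contributions and Background}

\paragraph{Almost sure rates for SHB.}
Theorem~3.1 of \citet{SGD21} states that, for a particular time-varying momentum,
the iterates of SHB converge almost surely to a minimizer and satisfy
$f(x_k)-f_*=o(1/\sum_{t<k}\eta_t)$. Its proof follows the analysis of accelerated
methods by \citet{CD15} and \citet{AP16}. It applies the theorem of \citet{RS71}
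to the four processes listed in Table~\ref{tab:proofs}, and then invokes Opial's
lemma.

We know of no other proof of this theorem. \citet{LY22} and \citet{Hudiani25}
study constant momentum, for which their last-iterate rates on smooth convex
problems approach $k^{-1/3}$ rather than $k^{-1/2}$. \citet{ZSG26} treat adaptive
step sizes with constant or summable momentum, and \citet{BS25} work in
continuous time. For the last iterate of SGD, under a general second-moment
condition on the gradient oracle, the exponent $1/3$ cannot be improved
\citep{OPW26}.

\smallskip\noindent\emph{Contributions.}
{\bf 1.} We prove the whole theorem from one inequality
(Lemma~\ref{lem:lyap}). The idea is to ask only for a subsequence along which the
rescaled gap and the rescaled velocity vanish together. Such a subsequence
provides a minimizer at which the Lyapunov function has limit zero, and this
gives the rate and the convergence of the iterates at once. No separate
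convergence argument is needed for the velocities, the gaps or the distances to
minimizers.
{\bf 2.} The proof uses weaker hypotheses. The step size bound $1/(8\cL)$ becomes
$1/(4\cL)$, and one of the original step size conditions is automatic
(Remark~\ref{rem:abel}). Monotone step sizes and smoothness are not essential
either (Remarks~\ref{rem:monotone} and~\ref{rem:nonsmooth}).

\paragraph{Lyapunov functions and Fej\'er monotonicity.}
The ingredients have precedents. Up to its weights and an index shift, our
Lyapunov function is the one in Lemma~D.2 of \citet{SGD21}, where it serves only
to sum the velocities. In deterministic continuous time,
\citet[Remark~2.6]{APR15} give a family of energies whose decrease controls both
the gap and the velocity. Obtaining a little-$o$ rate from a finite sum with
nonsummable weights is the device of \citet{AP16} and \citet{May17}. The
principle that one good cluster point forces convergence comes from the theory of
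stochastic quasi-Fej\'er sequences \citep{Ermolev69}, and we handle null sets with
a countable dense set as in \citet[Proposition~2.3]{CP15}. What we add is the
observation that, for suitable weights, this principle applies to the entire
Lyapunov function of SHB and so yields the rate as well.

\paragraph{Almost sure rates for SGD.}
Theorem~2.3 of \citet{SGD21} gives the same rate for a weighted average of the
SGD iterates, through two applications of the Robbins--Siegmund theorem.
\citet[Section~2]{LY22} isolated the averaging step as a deterministic lemma.

\smallskip\noindent\emph{Contributions.}
We reduce this step to Kronecker's lemma, and the resulting proof needs no
martingale convergence. This is a modest simplification, included so that both
convex rates are covered. We do not revisit the results of \citet{SGD21} on
adaptive step sizes or nonconvex objectives.

\subsection{Assumptions and their consequences}

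We work under the assumption of \citet{SGD21}.

\begin{assumption}\label{asm}
There is a finite $\cL>0$ such that, for almost every $v$, the function $f_v$ is
differentiable and
\begin{equation}\label{eq:smooth}
0\le f_v(y)-f_v(x)-\ip{\nabla f_v(x)}{y-x}\le\frac{\cL}{2}\sqn{y-x}
\qquad\text{for all }x,y\in\R^d.
\end{equation}
The noise at the solutions,
$\sigma^2=\sup_{u\in\X}\E_v\sqn{\nabla f_v(u)}$, is finite.
\end{assumption}

Smoothness enters only through the following standard bound; see for instance
\citet{Gower19}. Its proof is recalled in Appendix~\ref{app}.

\begin{lemma}\label{lem:moment}
Under Assumption~\ref{asm}, $f$ is convex and differentiable, and for all
$x\in\R^d$,
\[
\E_v[\nabla f_v(x)]=\nabla f(x),\qquad
\E_v\sqn{\nabla f_v(x)}\le 4\cL\,(f(x)-f_*)+2\sigma^2 .
\]
\end{lemma}

\subsection{SGD and the iterate-averaging form of SHB}

Fix $x_0\in\R^d$ and deterministic step sizes $\eta_k>0$, and draw
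$v_0,v_1,\dots$ independently from $\cD$. For either method we write
\[
g_k=\nabla f_{v_k}(x_k),\qquad \Delta_k=f(x_k)-f_*,\qquad
S_k=\sum_{t=0}^{k-1}\eta_t\quad(S_0=0).
\]
The iterates of SGD are given by
\begin{equation}\label{eq:sgd}
\boxed{x_{k+1}=x_k-\eta_kg_k.}\tag{SGD}
\end{equation}
For SHB we use the moving-average form of \citet{SGD21}. Given deterministic
$\lambda_k\ge0$, set $z_0=x_{-1}=x_0$ and
\begin{equation}\label{eq:shb}
\boxed{z_{k+1}=z_k-\eta_kg_k,\qquad
x_{k+1}=\frac{\lambda_{k+1}x_k+z_{k+1}}{1+\lambda_{k+1}}.}\tag{SHB}
\end{equation}
The second equation and the initialization give, for every $k\ge0$,
\begin{equation}\label{eq:lag}
z_k-x_k=\lambda_k(x_k-x_{k-1})=\frac{\lambda_k}{1+\lambda_k}(z_k-x_{k-1}).
\end{equation}
Eliminating $z_k$ recovers the usual recursion
$x_{k+1}=x_k-\alpha_kg_k+\beta_k(x_k-x_{k-1})$, with
$\alpha_k=\eta_k/(1+\lambda_{k+1})$ and $\beta_k=\lambda_k/(1+\lambda_{k+1})$.

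Let $\E_k$ denote expectation conditional on $\F_k=\sigma(v_0,\dots,v_{k-1})$.
The points $x_k$ and $z_k$ are $\F_k$-measurable. If $\eta_k\le1/(4\cL)$, then
Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:oracle}
\E_k[g_k]=\nabla f(x_k),\qquad
\eta_k^2\,\E_k\sqn{g_k}\le\eta_k\Delta_k+2\sigma^2\eta_k^2 .
\end{equation}
Since $f$ grows at most quadratically, all iterates are square integrable by
induction.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Proof}&\textbf{Process}&\textbf{Used to obtain}\\
\midrule
Original
&$\sqn{z_k-u}+\frac12S_k\Delta_{k-1}$&summability of weighted gaps\\[2pt]
&$\sqn{z_k-u}+\sqn{z_k-x_k}+S_k\Delta_{k-1}$
&summability of weighted velocities\\[2pt]
&$\sqn{z_k-x_k}+\frac12S_k\Delta_{k-1}$&the rate\\[2pt]
&$(1+\lambda_k)\sqn{x_k-u}-\lambda_k\sqn{x_{k-1}-u}+2\beta_k\eta_k\Delta_{k-1}$
&a hypothesis of Opial's lemma\\
\midrule
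This paper
&$5\sqn{z_k-u}+\sqn{z_k-x_{k-1}}+3S_k\Delta_{k-1}$&the whole theorem\\
\bottomrule
\end{tabular}
\caption{The processes analyzed in Appendix~D of \citet{SGD21} and in
Section~\ref{sec:shb} below. Here $u\in\X$.}
\label{tab:proofs}
\end{table}

\section{Almost sure convergence rates for SGD}\label{sec:sgd}

We begin with the probabilistic tool and the step size condition shared by the
two methods. The tool is the simplest case of the Robbins--Siegmund theorem. It
follows from Doob's theorem that a nonnegative supermartingale converges almost
surely to a finite limit.

\begin{lemma}\label{lem:doob}
Let $(V_k)$ and $(D_k)$ be nonnegative processes adapted to $(\F_k)$, with
$\E V_0<\infty$. Let $c_k\ge0$ be constants with $\sum_kc_k<\infty$, and suppose
that $\E_k[V_{k+1}]+D_k\le V_k+c_k$ for all $k$. Then
{\rm(i)} $\E\sum_kD_k<\infty$, and
{\rm(ii)} $V_k$ has a finite limit almost surely.
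\end{lemma}

\begin{proof}
For (i), take expectations and sum over $k$. For (ii), note that
$V_k+\sum_{t\ge k}c_t$ is a nonnegative supermartingale.
\end{proof}

\begin{condition}\label{con}
The step sizes are nonincreasing and satisfy
\[
0<\eta_k\le\frac1{4\cL},\qquad \sum_k\eta_k=\infty,\qquad
\sum_k\sigma^2\eta_k^2<\infty .
\]
\end{condition}

\begin{remark}\label{rem:abel}
Put $\theta_k=\eta_k/S_{k+1}\in(0,1]$. Then $\sum_k\theta_k=\infty$, by the
classical argument of Abel and Dini: for every $m$, we have
$\sum_{k=m}^{n}\theta_k\ge1-S_m/S_{n+1}\to1$ as $n\to\infty$, so the tails of the
series do not tend to zero. In particular, the further requirement
$\sum_{k\ge1}\eta_k/S_k=\infty$ of \citet{SGD21} always holds.
\end{remark}

\begin{theorem}[{\citealp[Theorem~2.3]{SGD21}}]\label{thm:sgd}
Suppose that Assumption~\ref{asm} and Condition~\ref{con} hold. Average the
iterates of \eqref{eq:sgd} by
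\[
\bar x_0=x_0,\qquad \bar x_{k+1}=w_kx_k+(1-w_k)\bar x_k,\qquad
w_k=\frac{2\eta_k}{S_{k+1}} .
\]
Then $f(\bar x_k)-f_*=o(1/S_k)$ almost surely.
\end{theorem}

\begin{proof}
Let $u\in\X$. By convexity and \eqref{eq:oracle},
\[
\E_k\sqn{x_{k+1}-u}
=\sqn{x_k-u}-2\eta_k\ip{\nabla f(x_k)}{x_k-u}+\eta_k^2\E_k\sqn{g_k}
\le\sqn{x_k-u}-\eta_k\Delta_k+2\sigma^2\eta_k^2 .
\]
So $\sum_k\eta_k\Delta_k<\infty$ almost surely, by Lemma~\ref{lem:doob}(i).

Let $\delta_k=f(\bar x_k)-f_*$. For $k\ge1$ we have $\eta_k\le S_k$, hence
$w_k\in[0,1]$. Also $S_{k+1}^2(1-w_k)=S_k^2-\eta_k^2$. Convexity therefore gives
$S_{k+1}^2\delta_{k+1}\le S_k^2\delta_k+2S_{k+1}\eta_k\Delta_k$. Summing and
dividing by $S_k$, we get
\[
S_k\delta_k\le\frac{S_1^2\delta_1}{S_k}
+2\sum_{t=1}^{k-1}\frac{S_{t+1}}{S_k}\,\eta_t\Delta_t .
\]
Each ratio $S_{t+1}/S_k$ is at most $1$ and tends to $0$ as $k\to\infty$. The
right side thus tends to $0$ by dominated convergence for series, which is
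Kronecker's lemma in this case.
\end{proof}

\section{Almost sure convergence rates for Stochastic Heavy Ball}\label{sec:shb}

We come to the main theorem. It contains Theorem~3.1 of \citet{SGD21}, which
assumes $\eta_k\le1/(8\cL)$.

\begin{theorem}\label{thm:shb}
Suppose that Assumption~\ref{asm} and Condition~\ref{con} hold, and run
\eqref{eq:shb} with $\lambda_k=S_k/(4\eta_k)$ for $k\ge0$. Almost surely, there
is a point $x_\infty\in\X$ such that
\[
x_k\to x_\infty,\qquad z_k\to x_\infty,\qquad
f(x_k)-f_*=o\bigg(\frac1{\sum_{t=0}^{k-1}\eta_t}\bigg).
\]
\end{theorem}

With $\theta_k=\eta_k/S_{k+1}$ as before, define for $u\in\R^d$
\begin{align*}
V_k(u)&=5\sqn{z_k-u}+R_k,\qquad\text{where}\quad
R_k=\sqn{z_k-x_{k-1}}+3S_k\Delta_{k-1},\\
D_k&=\theta_k\sqn{z_k-x_{k-1}}+\eta_k\Delta_k .
\end{align*}
We will show that $V_k(x_\infty)\to0$ for some $x_\infty\in\X$. The only estimate
we need is the following.

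\begin{lemma}\label{lem:lyap}
In the setting of Theorem~\ref{thm:shb}, for all $u\in\X$ and $k\ge0$,
\[
\E_k[V_{k+1}(u)]+D_k\le V_k(u)+12\sigma^2\eta_k^2 .
\]
\end{lemma}

\begin{proof}
Substitute $z_{k+1}=z_k-\eta_kg_k$ in the two squares of $V_{k+1}(u)$. The cross
term is $-2\eta_k\ip{g_k}{5(z_k-u)+(z_k-x_k)}$, and by \eqref{eq:lag},
\[
5(z_k-u)+(z_k-x_k)=5(x_k-u)+6\lambda_k(x_k-x_{k-1}).
\]
Since $12\eta_k\lambda_k=3S_k$, convexity and \eqref{eq:oracle} give
\begin{align*}
&\E_k[V_{k+1}(u)]-5\sqn{z_k-u}-\sqn{z_k-x_k}\\
&\quad=-10\eta_k\ip{\nabla f(x_k)}{x_k-u}
-3S_k\ip{\nabla f(x_k)}{x_k-x_{k-1}}
+6\eta_k^2\E_k\sqn{g_k}+3S_{k+1}\Delta_k\\
&\quad\le-10\eta_k\Delta_k-3S_k(\Delta_k-\Delta_{k-1})
+6\eta_k\Delta_k+12\sigma^2\eta_k^2+3(S_k+\eta_k)\Delta_k\\
&\quad=3S_k\Delta_{k-1}-\eta_k\Delta_k+12\sigma^2\eta_k^2 .
\end{align*}
To finish, use $\sqn{z_k-x_k}\le(1-\theta_k)\sqn{z_k-x_{k-1}}$. This follows from
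\eqref{eq:lag}, because
\[
\Big(\frac{\lambda_k}{1+\lambda_k}\Big)^2\le\frac{\lambda_k}{1+\lambda_k}
=\frac{S_k}{S_k+4\eta_k}\le\frac{S_k}{S_{k+1}}=1-\theta_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shb}]
Let $Q$ be a countable dense subset of $\X$. By Lemmas~\ref{lem:doob}
and~\ref{lem:lyap}, almost surely $\sum_kD_k<\infty$ and $V_k(u)$ has a finite
limit for every $u\in Q$. Fix such an outcome. In particular, $(z_k)$ is bounded.

\emph{Finding the point.} For $k\ge1$ we have
$\theta_kS_k\le\eta_k\le\eta_{k-1}$, and so
\begin{equation}\label{eq:sum}
\theta_kR_k\le D_k+3D_{k-1}.
\end{equation}
Thus $\sum_k\theta_kR_k<\infty$. As $\sum_k\theta_k=\infty$, we get
$\liminf_kR_k=0$. Choose a subsequence along which $R_k\to0$ and $z_k$ converges,
say to $x_\infty$. Along it, $x_{k-1}\to x_\infty$ and $\Delta_{k-1}\to0$ by the
definition of $R_k$. Hence $x_\infty\in\X$, by continuity of $f$.

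\emph{Passing to the whole sequence.} For $u\in Q$, the limit of $V_k(u)$ can be
computed along the subsequence, so it equals $5\sqn{x_\infty-u}$. Since
$V_k(x_\infty)\le2V_k(u)+10\sqn{x_\infty-u}$, it follows that
\[
\limsup_{k\to\infty}V_k(x_\infty)\le20\inf_{u\in Q}\sqn{x_\infty-u}=0 .
\]
In other words,
\[
\boxed{5\sqn{z_{k+1}-x_\infty}+\sqn{z_{k+1}-x_k}
+3S_{k+1}\,(f(x_k)-f_*)\longrightarrow0.}
\]
The three terms are nonnegative and $S_k\le S_{k+1}$, so all the claims follow.
\end{proof}

The explicit rates of \citet{SGD21} follow by choosing the step sizes.

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{asm} holds and $0<\eta\le1/(4\cL)$. Let $y_k$ be
either the SGD average $\bar x_k$ of Theorem~\ref{thm:sgd} or the SHB iterate
$x_k$ of Theorem~\ref{thm:shb}.
\begin{itemize}
\item If $\eta_k=\eta(k+1)^{-1/2-\epsilon}$ with $0<\epsilon<1/2$, then
$f(y_k)-f_*=o(k^{-1/2+\epsilon})$ almost surely.
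\item If $\sigma^2=0$ and $\eta_k=\eta$, then $f(y_k)-f_*=o(1/k)$ almost surely.
This includes the deterministic heavy ball method, where $f_v=f$.
\end{itemize}
\end{corollary}

\begin{proof}
Condition~\ref{con} holds in both cases, and $S_k\ge k\eta_{k-1}$.
\end{proof}

We close with three remarks, none of which is needed for the theorem.

\begin{remark}[Choice of weights]
If $\sqn{z_k-u}$ has weight $a$, telescoping dictates the weight $(a+1)/2$ for
$S_k\Delta_{k-1}$. The computation in Lemma~\ref{lem:lyap} then leaves the term
$\frac{3-a}{2}\eta_k\Delta_k$, so any $a>3$ works. Under the bound
$\eta_k\le1/(8\cL)$, the corresponding term is $(1-a)\eta_k\Delta_k$. The second
process in Table~\ref{tab:proofs} has the borderline weight $a=1$, at which this
term disappears. A larger weight makes the decrease control both parts of $R_k$,
as \eqref{eq:sum} requires.
\end{remark}

\begin{remark}[Nonmonotone step sizes]\label{rem:monotone}
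Theorem~\ref{thm:shb} remains true if $(\eta_k)$ is not monotone. Monotonicity
was used only in \eqref{eq:sum}. Since
$\sqn{z_{k+1}-x_k}\le2\sqn{z_k-x_{k-1}}+2\eta_k^2\sqn{g_k}$, we may use instead
\[
\theta_kR_{k+1}\le3D_k+2\eta_k^2\sqn{g_k}.
\]
The expectations of the right side are summable by \eqref{eq:oracle} and
Lemma~\ref{lem:doob}(i). So again $\liminf_kR_k=0$ almost surely.
\end{remark}

\begin{remark}[Nonsmooth objectives]\label{rem:nonsmooth}
The proofs of Theorems~\ref{thm:sgd} and~\ref{thm:shb} use only that $f$ is
finite and convex with $\X\neq\emptyset$, that $\E_k[g_k]$ is a subgradient of
$f$ at $x_k$, and the inequality in \eqref{eq:oracle}. Both theorems therefore
hold for stochastic subgradients with $\E_k\sqn{g_k}\le2\sigma^2$. In that case
the bound $\eta_k\le1/(4\cL)$ can be dropped. For SGD, this extension appears in
Appendix~F of \citet{SGD21}.
\end{remark}

\appendix
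\section{Proofs for Section~\ref{sec:intro}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Fix $u\in\X$ and let $h_v(x)=f_v(x)-f_v(u)-\ip{\nabla f_v(u)}{x-u}$. This
function is nonnegative and also satisfies \eqref{eq:smooth}. Hence
\[
0\le h_v\big(x-\nabla h_v(x)/\cL\big)\le h_v(x)-\frac1{2\cL}\sqn{\nabla h_v(x)} .
\]
As $\nabla f_v(x)=\nabla h_v(x)+\nabla f_v(u)$, we obtain
\begin{equation}\label{eq:pointwise}
\sqn{\nabla f_v(x)}\le4\cL\,h_v(x)+2\sqn{\nabla f_v(u)} .
\end{equation}
The right side is integrable in $v$, so $\nabla f_v(x)$ is integrable. Taking
expectations in \eqref{eq:smooth} shows that $f$ is convex and differentiable,
with $\nabla f(x)=\E_v[\nabla f_v(x)]$. In particular $\E_v[\nabla f_v(u)]=0$,
and therefore $\E_v[h_v(x)]=f(x)-f_*$. Taking expectations in
\eqref{eq:pointwise} gives the second-moment bound.
\end{proof}

\end{document}
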